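# Distributionally robust LQR with dependent sub-Gaussian multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear state feedback for systems whose multiplicative noise is dependent over time. We assume that the noise trajectory, taken as one long vector, is sub-Gaussian. It need not be Gaussian, Markov, mixing or stationary. We prove mean-square stability and a cost bound when a matrix $P$ satisfies the white-noise Lyapunov inequality and $P^{-1}$ satisfies its adjoint, both with margin $\delta\le 1/2$ and with the variance proxy inflated by a factor of order $\log(n_x/\delta)\log\log(8/\delta)$. In the worst case over systems with $n_x\ge2$ states, this inflation is optimal up to doubly logarithmic factors. Without the adjoint inequality, the worst-case inflation for $n_w$ noise channels is asymptotic to $\sqrt{n_w/(8\delta)}$ as $\delta\to0$. The two conditions lead to a semidefinite program and to a Riccati equation. When solvable, each gives one gain that stabilizes the system for a whole ambiguity set of dependent processes.

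## 1 Introduction

We consider linear systems whose coefficients fluctuate randomly, with a law that is only partly known. When the fluctuations are independent over time, the second moment of the state obeys a linear recursion. Mean-square stability is then equivalent to a Lyapunov inequality, and the linear quadratic regulator (LQR) problem reduces to a Riccati equation (Morozan, 1983).

Coppens, Schuurmans and Patrinos (2019) use this structure to design distributionally robust (DR) controllers from samples of an i.i.d. sub-Gaussian disturbance. For a known mean, they show that the robust design is the nominal one with an inflated covariance. Later work gives sample complexities and learns from state measurements (Coppens and Patrinos, 2020, 2022). These guarantees all need independence. Without it the moment recursion does not close, and merely holding each noise value for two steps can destabilize a certified system (Example 1). We ask whether inflation can also protect against unknown dependence, and how much of it is needed.

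Dependent multiplicative noise is an old difficulty (Martin, 1974; Bamieh and Filo, 2018). Finite conditions exist for particular models, such as finite Markov chains (Costa et al., 2005) and one-step moving averages (Li et al., 2019). Hosoe and Hagiwara (2019) treat general processes, through inequalities that involve conditional expectations under the true law. Bounds on random matrix products are available under independence or conditional moment assumptions (Huang et al., 2022), and under mixing or Markov assumptions with small step sizes (Guo and Ljung, 1995; Durmus et al., 2021). DR control with unknown temporal correlation has been studied for additive noise (Nylöf et al., 2026). By contrast, our noise is multiplicative, and we assume nothing about its conditional laws.

We make three contributions, all for jointly sub-Gaussian noise.

1. We determine the worst-case inflation that the classical Lyapunov inequality needs, with its asymptotic constant (Section 3.1). It grows as a square root in the number of channels and in the inverse margin.
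2. Our main result shows that adding the adjoint inequality reduces the inflation to a nearly logarithmic factor. We prove a lower bound that matches up to doubly logarithmic factors (Section 3.2).
3. We turn both conditions into synthesis methods that accept the confidence sets of Coppens et al. (2019) (Section 4).

Optimality refers to these two forms of certificate, in the worst case over systems. Neither certificate is claimed to be necessary for an individual system. The universal constant in the main result is not made explicit.

### 1.1 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the semidefinite order. We write $v^{(i)}$ for the $i$-th entry of $v$, and $g$ for a standard Gaussian vector. A random vector $\xi$ is $\operatorname{subG}(\sigma^2)$ if $\mathbb E e^{\lambda^\top\xi}\le e^{\sigma^2\|\lambda\|^2/2}$ for all $\lambda$. The symbols $c_0,c_1,\dots$ denote positive universal constants. A system is mean-square stable (m.s.s.) if $\mathbb E\|x_k\|^2\to0$ for every deterministic $x_0$, and e.m.s.s. if the convergence is exponential.

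## 2 Problem statement

The system is
$$
x_{k+1}=A(w_k)x_k+B(w_k)u_k,\qquad A(w)=A_0+\sum_{i=1}^{n_w}w^{(i)}A_i,\quad B(w)=B_0+\sum_{i=1}^{n_w}w^{(i)}B_i, \tag{1}
$$
with $x_k\in\mathbb R^{n_x}$ and $w_k\in\mathbb R^{n_w}$. Given $Q,R\succ0$ and $x_0=\bar x$, we seek a feedback $u_k=Kx_k$ together with a bound on
$$
\mathbb E\sum_{k=0}^\infty\left(x_k^\top Qx_k+u_k^\top Ru_k\right) \tag{2}
$$
that holds over a set of laws for the whole trajectory $\{w_k\}$.

### 2.1 Independent disturbances

After closing the loop and normalizing the noise, (1) takes the form
$$
x_{k+1}=A(\xi_k)x_k \tag{3}
$$
with $\xi_k$ centered. Outside Section 4, the $A_i$ denote the matrices of (3). Define
$$
F_\kappa(P)=A_0^\top PA_0+\kappa\sum_{i=1}^{n_w}A_i^\top PA_i,\qquad
F_\kappa^*(W)=A_0WA_0^\top+\kappa\sum_{i=1}^{n_w}A_iWA_i^\top .
$$
If the $\xi_k$ are i.i.d. with covariance $\kappa I$, then $\mathbb E[x_kx_k^\top]=(F^*_\kappa)^k(x_0x_0^\top)$. In that case (3) is m.s.s. if and only if
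$$
F_\kappa(P)\preceq(1-\delta)P \tag{4}
$$
for some $P\succ0$ and $\delta\in(0,1)$ (Morozan, 1983). We call $\delta$ the *margin*.

### 2.2 Dependent disturbances

**Definition 1 (Sub-Gaussian process).** We write $\xi\in\mathcal S(\sigma^2)$ if the stacked vector $(\xi_0,\dots,\xi_{k-1})$ is $\operatorname{subG}(\sigma^2)$ for every $k$.

The normalized disturbances of Coppens et al. (2019) belong to this class, with the same $\sigma$. So do conditionally sub-Gaussian martingale differences. The class is closed under mixtures, and a linear filter with $\ell^2$ gain $\gamma$ maps it into $\mathcal S(\gamma^2\sigma^2)$. Bounded centered functions of a stationary Markov chain with an absolute spectral gap also qualify (Fan et al., 2021).

Sub-Gaussian marginals alone would not suffice. If all $\xi_k$ equal one Gaussian variable, then $x_{k+1}=a\xi_kx_k$ is not m.s.s. for any $a\ne0$.

**Example 1 (Motivating example).** Fix $\kappa>0$ and $\delta\in(0,1)$. Put $\nu=(1+n_w/(4\kappa^2))^{1/2}$ and $\theta^2=(1-\delta)/\nu$. Consider the state $(a,b,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n_w}$ with
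$$
a_{k+1}=\theta\Big(b_k+\frac{\xi_k^\top y_k}{2\kappa^2}\Big),\qquad b_{k+1}=\theta a_k,\qquad y_{k+1}=\theta a_k\xi_k .
$$
The quadratic form $\nu a^2+b^2+\|y\|^2/(4\kappa^3)$ satisfies (4) with equality.

Now let $\xi_{2j}=\xi_{2j+1}=s_j/\sqrt2$, where the $s_j$ are independent and uniform on $\{-1,1\}^{n_w}$. Then $\xi\in\mathcal S(1)$, since $\|\lambda+\lambda'\|^2/2\le\|\lambda\|^2+\|\lambda'\|^2$. On every sample path,
$$
a_{2j+2}=\theta^2\nu^2a_{2j}=(1-\delta)\nu\,a_{2j}.
$$
If $\kappa\le(1-\delta)\sqrt{n_w/(8\delta)}$, then $(1-\delta)\nu>1$ and the state diverges. Hence no fixed inflation makes (4) safe against dependence.

## 3 Lyapunov stability without independence

### 3.1 Covariance inflation alone

Example 1 is asymptotically the worst case.

**Theorem 2 (Comparison with white noise).** Let $\delta>0$ and
$$
\kappa\ \ge\ \sigma^2\Big(1+\frac{2\delta}{n_w}\Big)^{3/2}\sqrt{\frac{n_w}{8\delta}} . \tag{5}
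$$
For every system (3), every $\xi\in\mathcal S(\sigma^2)$, every deterministic $x_0$ and every $k$,
$$
\mathbb E[x_kx_k^\top]\preceq e^{\delta k}\,(F_\kappa^*)^k(x_0x_0^\top). \tag{6}
$$

*Proof.* See Appendix A. ∎

Let $\kappa_1(n_w,\delta)$ be the infimum of those $\kappa$ for which every system with $n_w$ channels that satisfies (4) is m.s.s. for all $\xi\in\mathcal S(1)$.

**Corollary 3.** For all $n_w\ge1$ and $\delta\in(0,1)$,
$$
(1-\delta)\sqrt{\frac{n_w}{8\delta}}\ \le\ \kappa_1(n_w,\delta)\ \le\ \Big(1+\frac{2\delta}{n_w}\Big)^{3/2}\sqrt{\frac{n_w}{8\delta}} .
$$

*Proof.* Example 1 gives the lower bound. For the upper bound, (4) and (6) give $\mathbb E[x_k^\top Px_k]\le(e^\delta(1-\delta))^kx_0^\top Px_0$, and $e^\delta(1-\delta)<1$. ∎

### 3.2 Adding the adjoint inequality

Inequality (4) limits how much energy the noise can draw from each state direction. With dependent noise it also matters how much the noise can deliver into each direction, because the deliveries may add coherently. The adjoint inequality limits this second quantity.

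**Theorem 4 (Two-sided Lyapunov stability).** There is a universal constant $c_1$ with the following property. Let $\delta\in(0,\tfrac12]$ and
$$
\kappa\ \ge\ c_1\,\sigma^2\,\log\frac{n_x}{\delta}\,\log\log\frac8\delta . \tag{7}
$$
Suppose that $P\succ0$ and $Q\succeq0$ satisfy
$$
F_\kappa(P)+Q\preceq(1-\delta)P,\qquad F_\kappa^*(P^{-1})\preceq(1-\delta)P^{-1}. \tag{8}
$$
Then for every $\xi\in\mathcal S(\sigma^2)$, every $k$ and every deterministic $x_0$,
$$
\mathbb E\big\|P^{1/2}A(\xi_{k-1})\cdots A(\xi_0)P^{-1/2}\big\|^2\le\tfrac32e^{-\delta k/2},
\qquad
\mathbb E\sum_{t=0}^\infty x_t^\top Qx_t\le\tfrac32\,x_0^\top Px_0 .
$$

*Proof.* See Appendix B. ∎

The state is a polynomial of high degree in the noise, while Definition 1 concerns only linear functions. The proof therefore constructs, on each time window, a matrix that is *linear* in the noise and whose norm controls the trajectory. The two inequalities in (8) bound its row and column variances. Talagrand's comparison theorem then transfers a Gaussian estimate of this norm to every sub-Gaussian law.

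Let $\kappa_2(n_x,\delta)$ be the infimum of those $\kappa$ for which every system with $n_x$ states and any number of channels that satisfies (8) with $Q=0$ is m.s.s. for all $\xi\in\mathcal S(1)$.

**Theorem 5 (Near-optimality).** For all $n_x\ge2$ and $\delta\in(0,\frac12]$,
$$
c_2\Big(\log\frac1\delta+\frac{\log n_x}{\log\log(8n_x)}\Big)\ \le\ \kappa_2(n_x,\delta)\ \le\ c_1\log\frac{n_x}\delta\,\log\log\frac8\delta .
$$

*Proof.* The upper bound is Theorem 4. For the lower bound, see Appendix C. ∎

The process that forces the dependence on $n_x$ is bounded and *uncorrelated* over time. This part of the inflation therefore cannot be detected from the autocovariance of the noise.

**Remark 6.** Consider a sampled system with $A_0=I+hA_c$ and $A_i=\sqrt h\,N_i$, where $A_c$ is Hurwitz. A continuous-time Lyapunov matrix for $A_c$ satisfies (8) for small $h$, with $Q=0$, with $\delta$ proportional to $h$, and with $\kappa>0$ independent of $h$. With these parameters, Theorem 2 certifies a variance proxy of order $\sqrt h$. Theorem 4 certifies one of order $1/(\log h^{-1}\log\log h^{-1})$.

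## 4 Distributionally robust LQR

We return to (1). Given $\hat\mu$, $\bar\Sigma\succ0$ and $r\ge0$, let the ambiguity set $\mathcal A$ consist of the laws of all processes
$$
w_k=\hat\mu+\bar\Sigma^{1/2}(\zeta+\xi_k),\qquad \zeta\text{ deterministic},\quad\|\zeta\|\le r,\quad\xi\in\mathcal S(\sigma^2).
$$
Put $\hat A_0=A(\hat\mu)$ and $\hat A_i=\sum_j[\bar\Sigma^{1/2}]_{ji}A_j$ for $i\ge1$, and define $\hat B_i$ in the same way.

For a gain $K$, let $F_\kappa$ be the operator of the matrices $A_i^K=\hat A_i+\hat B_iK$. Let $F_{\kappa,\zeta}$ be the same operator with $A^K_0$ replaced by $A_0^K+\sum_i\zeta^{(i)}A_i^K$. Set $\bar\kappa=\kappa+r^2/\delta$. The Young and Cauchy–Schwarz inequalities give, for $P,W\succeq0$ and $\|\zeta\|\le r$,
$$
F_{\kappa,\zeta}(P)\preceq(1+\delta)F_{\bar\kappa}(P),\qquad F^*_{\kappa,\zeta}(W)\preceq(1+\delta)F^*_{\bar\kappa}(W). \tag{9}
$$

### 4.1 Riccati synthesis

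**Proposition 7.** Let $\delta>0$ and let $\kappa$ satisfy (5). Suppose that the system with matrices $e^\delta\hat A_i$, $e^\delta\hat B_i$ and centered i.i.d. noise of covariance $\bar\kappa I$ is mean-square stabilizable. Let $P$ and $K$ be its Riccati solution and optimal gain. Then, for every law in $\mathcal A$, the gain $K$ makes (1) e.m.s.s. and the cost (2) is at most $\bar x^\top P\bar x$.

*Proof.* Put $Q_K=Q+K^\top RK\succ0$. By Coppens et al. (2019, Proposition 3), $P\succ0$ and $P=Q_K+e^{2\delta}F_{\bar\kappa}(P)$. By (9), the positive map $\mathcal T=e^\delta F_{\kappa,\zeta}$ satisfies $\mathcal T(P)\preceq P-Q_K$. Hence $\mathcal T^k(P)$ decays exponentially and $\sum_k\mathcal T^k(Q_K)\preceq P$. Both claims now follow from (6). ∎

### 4.2 Semidefinite synthesis

Both inequalities in (8) become convex under the same change of variables. Let $H_i=\hat A_iW+\hat B_iV$. Stack the blocks $H_0,\sqrt{\bar\kappa}H_1,\dots,\sqrt{\bar\kappa}H_{n_w}$ vertically to form $H_{\rm c}$, and horizontally to form $H_{\rm r}$.

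**Theorem 8.** Let $\delta\in(0,\frac12)$ and let $\kappa$ satisfy (7). Consider minimizing $\gamma$ over $(\gamma,W,V)$ with $W\succ0$, subject to
$$
\begin{bmatrix}\gamma&\bar x^\top\\ \bar x&W\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}(1-2\delta)W&H_{\rm r}\\H_{\rm r}^\top&I\otimes W\end{bmatrix}\succeq0,
$$
$$
\begin{bmatrix}(1-2\delta)W&H_{\rm c}^\top&WQ^{1/2}&V^\top R^{1/2}\\H_{\rm c}&I\otimes W&0&0\\Q^{1/2}W&0&I&0\\R^{1/2}V&0&0&I\end{bmatrix}\succeq0 .
$$
For every feasible point and every law in $\mathcal A$, the gain $K=VW^{-1}$ makes (1) e.m.s.s. and the cost (2) is at most $\frac32\gamma$.

*Proof.* Let $P=W^{-1}$. Schur complements give $\bar x^\top P\bar x\le\gamma$ and
$$
F^*_{\bar\kappa}(P^{-1})\preceq(1-2\delta)P^{-1},\qquad F_{\bar\kappa}(P)+Q+K^\top RK\preceq(1-2\delta)P .
$$
Since $(1+\delta)(1-2\delta)\le1-\delta$, inequality (9) yields (8) for every admissible $\zeta$, with weight $Q+K^\top RK$. Theorem 4 applies. ∎

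### 4.3 Data-driven ambiguity set

Let $w_0$ have unknown mean $\mu$ and covariance $\Sigma\succ0$, and assume that $\{\Sigma^{-1/2}(w_k-\mu)\}\in\mathcal S(\sigma^2)$ with $\sigma$ known. Suppose that $M$ independent offline copies of $w_0$ are available, independent of the online disturbance.

For $M$ above an explicit threshold, Coppens et al. (2019, Theorem 8) give radii $r_\mu,r_\Sigma$ such that the empirical moments satisfy
$$
\Sigma\preceq r_\Sigma\hat\Sigma,\qquad(\mu-\hat\mu)^\top\hat\Sigma^{-1}(\mu-\hat\mu)\le r_\mu
$$
with probability at least $1-\beta$. The threshold and the radii can be computed from $M$, $n_w$, $\sigma$ and $\beta$.

**Corollary 9.** In this setting, take $\bar\Sigma=r_\Sigma\hat\Sigma$ and $r^2=r_\mu/r_\Sigma$. With probability at least $1-\beta$, any gain produced by Proposition 7 or Theorem 8 makes the true system e.m.s.s. and satisfies the stated cost bound.

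*Proof.* On the confidence event, $\zeta=\bar\Sigma^{-1/2}(\mu-\hat\mu)$ has norm at most $r$, and $\bar\Sigma^{-1/2}\Sigma^{1/2}$ is a contraction. Thus $\{\bar\Sigma^{-1/2}(w_k-\mu)\}\in\mathcal S(\sigma^2)$, and the true law lies in $\mathcal A$. ∎

## 5 Conclusion and future work

White-noise Lyapunov inequalities can certify stability under every form of dependence that keeps the noise trajectory sub-Gaussian. The classical inequality needs a square-root inflation in the worst case. Paired with its adjoint, it needs only a nearly logarithmic one, and synthesis remains convex.

We leave open the doubly logarithmic gap in Theorem 5, and whether $n_x$ can be replaced by $n_w$ in (7). Numerical use of Theorem 8 also requires an explicit value of $c_1$, whereas Proposition 7 is fully explicit.

## Appendix A. Proof of Theorem 2

Replace $\xi$ by $\xi/\sigma$, $A_i$ by $\sigma A_i$ for $i\ge1$, and $\kappa$ by $\kappa/\sigma^2$. We may thus assume $\sigma=1$, here and in Appendix B.

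**Lemma 10.** Let $\xi\in\mathbb R^N$ be $\operatorname{subG}(1)$, and let $f$ be a real polynomial of degree at most one in each variable. If $\rho\in(0,1)$ and $\kappa\ge1/(2\rho(1-\rho^2))$, then
$$
\mathbb Ef(\xi)^2\le C\,\mathbb Ef(\sqrt\kappa\,g)^2,\qquad C=(1-\rho^2)^{-N/2}.
$$

*Proof.* Put $s=1/(2(1-\rho^2))$. Let $h_\alpha$ be the orthonormal Hermite polynomials of the standard Gaussian law on $\mathbb R^N$, and set $\psi(x)=(\rho^{|\alpha|/2}h_\alpha(x/\sqrt s))_\alpha\in\ell^2$. Mehler's formula reads
$$
\mathcal K(x,y):=\langle\psi(x),\psi(y)\rangle=C\exp\left(2\rho\,x^\top y-\rho^2\|x\|^2-\rho^2\|y\|^2\right).
$$
Write $f(x)=\sum_{\alpha\in\{0,1\}^N}f_\alpha x^\alpha$. For these indices $h_\alpha(x)=x^\alpha$. Hence $f(x)=\langle\phi,\psi(x)\rangle$ for a vector $\phi$ with
$$
\|\phi\|^2=\sum_\alpha f_\alpha^2(s/\rho)^{|\alpha|}\le\mathbb Ef(\sqrt\kappa\,g)^2 .
$$

Let $\xi'$ be an independent copy of $\xi$, and let $\omega(x)=e^{\rho^2\|x\|^2}$. Sub-Gaussianity gives, for every $x$,
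$$
\mathbb E\big[\mathcal K(x,\xi')\,\omega(\xi')/\omega(x)\big]=Ce^{-2\rho^2\|x\|^2}\,\mathbb Ee^{2\rho x^\top\xi'}\le C .
$$
Let $u$ equal $f$ on a ball and vanish outside it. We apply Schur's test, that is, the inequality
$$
2u(x)u(y)\le u(x)^2\frac{\omega(y)}{\omega(x)}+u(y)^2\frac{\omega(x)}{\omega(y)} .
$$
It gives
$$
\|\mathbb E[u(\xi)\psi(\xi)]\|^2=\mathbb E[u(\xi)u(\xi')\mathcal K(\xi,\xi')]\le C\,\mathbb Eu(\xi)^2 .
$$
Since $\mathbb Eu(\xi)^2=\langle\phi,\mathbb E[u(\xi)\psi(\xi)]\rangle$, we get $\mathbb Eu(\xi)^2\le C\|\phi\|^2$. Let the ball increase to $\mathbb R^N$. ∎

For any $y\in\mathbb R^{n_x}$, apply the lemma to $f=y^\top x_k$, with $N=kn_w$ and $(1-\rho^2)^{-1}=1+2\delta/n_w$. The condition on $\kappa$ is then (5), and $C\le e^{\delta k}$. Finally, $\mathbb Ef(\sqrt\kappa\,g)^2=y^\top(F_\kappa^*)^k(x_0x_0^\top)y$. ∎

## Appendix B. Proof of Theorem 4

Write $n=n_x$. Replace $A_i$ by $(1-\delta)^{-1/2}P^{1/2}A_iP^{-1/2}$ for all $i\ge0$, replace $x_k$ by $(1-\delta)^{-k/2}P^{1/2}x_k$, and replace $Q$ by $P^{-1/2}QP^{-1/2}$. Then (8) implies
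$$
A_0^\top A_0+\kappa\sum_{i\ge1}A_i^\top A_i+Q\preceq I,\qquad A_0A_0^\top+\kappa\sum_{i\ge1}A_iA_i^\top\preceq I. \tag{10}
$$
Put $\Delta(v)=\sum_{i\ge1}v^{(i)}A_i$ and $\mathcal E_k=\|x_k\|^2+\sum_{t<k}x_t^\top Qx_t$. The first inequality in (10) gives
$$
\mathcal E_{t+1}\le\mathcal E_t+2x_{t+1}^\top\Delta(\xi_t)x_t,\qquad \mathcal E_{t+1}\le(1+\|\Delta(\xi_t)\|)^2\,\mathcal E_t . \tag{11}
$$
For the first bound, expand $\|A_0x_t\|^2=\|x_{t+1}-\Delta(\xi_t)x_t\|^2$. For the second, apply the triangle inequality to the vector $(x_{t+1},Q^{1/2}x_t)$.

### B.1 Reduction to a matrix that is linear in the noise

We factor the noise-free solution operator and place the perturbation between the factors, a device from scattering theory (Kato, 1966). Black et al. (2025) use the noncommutative Khintchine inequality in a related way, to control perturbation series for independent random potentials.

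**Lemma 11.** Assume (10) and let $m\ge1$. There exist matrices $J_0,\dots,J_m\in\mathbb R^{n\times n(m+2)}$ and a symmetric matrix $\Lambda$ of order $n(m+2)$, with spectrum in $[1,2m+2]$, such that the following statements hold. Sums run over $0\le t<m$ and $1\le i\le n_w$.

**I.** For every $t$ and every integer $\ell\ge1$, the spectral projection $\mathbf 1_{[1,2^\ell)}(\Lambda)$ satisfies $J_t\mathbf 1_{[1,2^\ell)}(\Lambda)J_t^\top\preceq4\ell I$.

**II.** Both $\sum J_t^\top A_i^\top A_iJ_t$ and $\sum J_{t+1}^\top A_iA_i^\top J_{t+1}$ are $\preceq(4/\kappa)\Lambda^{-1}$.

**III.** Let $X_m(v)=\sum v_t^{(i)}J_{t+1}^\top A_iJ_t$. If $\|X_m(\xi_a,\dots,\xi_{a+m-1})\|\le\tau\le\frac12$, then $\mathcal E_{a+m}\le(1+3\tau)\mathcal E_a$.

*Proof.* On $(\mathbb R^n)^{m+1}$, define $\mathbf A$ by $(\mathbf Ax)_0=0$ and $(\mathbf Ax)_{t+1}=A_0x_t$. It is a nilpotent contraction. Write $I-\mathbf A=\mathbf H+\mathbf S$, with $\mathbf H$ symmetric and $\mathbf S$ skew-symmetric. Then
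$$
2\mathbf H=(I-\mathbf A)^\top(I-\mathbf A)+I-\mathbf A^\top\mathbf A=(I-\mathbf A)(I-\mathbf A)^\top+I-\mathbf A\mathbf A^\top . \tag{12}
$$
Since $\|(I-\mathbf A)^{-1}\|\le m+1$, this gives $\mathbf H\succ0$, $\|\mathbf H^{-1/2}\|\le\sqrt2(m+1)$ and $\|(I-\mathbf A)\mathbf H^{-1/2}\|\le\sqrt2$. Define
$$
\mathbf T=\mathbf H^{-1/2}\mathbf S\mathbf H^{-1/2},\qquad \Lambda_1=(I-\mathbf T^2)^{1/2},\qquad\mathbf G=\mathbf H^{-1/2}\Lambda_1^{-1/2}.
$$
The matrix $I+\mathbf T=\mathbf H^{-1/2}(I-\mathbf A)\mathbf H^{-1/2}$ is normal, with modulus $\Lambda_1$. Hence $I\preceq\Lambda_1\preceq(2m+2)I$, the matrix $\mathbf U=\Lambda_1(I+\mathbf T)^{-1}$ is orthogonal, and
$$
(I-\mathbf A)^{-1}=\mathbf G\mathbf U\mathbf G^\top . \tag{13}
$$
Let $\mathbf I_t$ be the $t$-th block column of the identity. Set
$$
J=\begin{bmatrix}(I-\mathbf A)^{-1}\mathbf I_0&\mathbf G\end{bmatrix},\qquad J_t=\mathbf I_t^\top J,\qquad\Lambda=\operatorname{diag}(I_n,\Lambda_1).
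$$

*Statement I.* For $\lambda\ge1$, put $q_\pm=(1\pm1/\lambda)/2$ and $\mathbf Z=q_+\mathbf A+q_-\mathbf A^\top$. Then $\lambda\mathbf H+\mathbf S=\lambda(I-\mathbf Z)$. This matrix is invertible because $\mathbf H\succ0$.

A word in $\mathbf A$ and $\mathbf A^\top$ has a nonzero diagonal block only if both letters occur equally often. Expanding $(I-\eta\mathbf Z)^{-1}$ and letting $\eta\uparrow1$ therefore gives
$$
\|\mathbf I_t^\top(\lambda\mathbf H+\mathbf S)^{-1}\mathbf I_t\|\le\frac1\lambda\sum_{j\ge0}\binom{2j}j(q_+q_-)^j=\frac1{\lambda\sqrt{1-4q_+q_-}}=1 .
$$
The symmetric part of $(\lambda\mathbf H+\mathbf S)^{-1}$ is
$$
\mathbf H^{-1/2}\lambda(\lambda^2I-\mathbf T^2)^{-1}\mathbf H^{-1/2}=\mathbf G\varphi(\Lambda_1)\mathbf G^\top,\qquad\varphi(s)=\frac{\lambda s}{\lambda^2+s^2-1}.
$$
The function $\varphi$ is positive on $[1,\infty)$ and at least $2/5$ on $[\lambda,2\lambda]$. Thus
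$$
\mathbf I_t^\top\mathbf G\,\mathbf 1_{[\lambda,2\lambda)}(\Lambda_1)\,\mathbf G^\top\mathbf I_t\preceq\tfrac52I .
$$
Sum this over $\lambda=1,2,4,\dots,2^{\ell-1}$. The first block of $J_t$ is the contraction $A_0^t$, so the total is at most $(1+\frac52\ell)I\preceq4\ell I$.

*Statement II.* If $x=(I-\mathbf A)^{-1}\mathbf I_0y$, then $x^\top\mathbf Hx=x^\top(I-\mathbf A)x=\|y\|^2$. Also $\mathbf G^\top\mathbf H\mathbf G=\Lambda_1^{-1}$. A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal, so $J^\top\mathbf HJ\preceq2\Lambda^{-1}$.

By (10) and (12), both $\kappa\sum\|A_ix_t\|^2$ and $\kappa\sum\|A_i^\top x_{t+1}\|^2$ are at most $2x^\top\mathbf Hx$ for every $x$. Taking $x=Jz$ proves the claim.

*Statement III.* Let $x=(x_a,\dots,x_{a+m})$. Define $\mathbf D$ like $\mathbf A$, with $\Delta(\xi_{a+t})$ in place of $A_0$ in block $(t+1,t)$. Then $X_m=J^\top\mathbf DJ$ and $(I-\mathbf A)x=\mathbf I_0x_a+\mathbf Dx$.

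By (13), $x=Jz$ with $z=(x_a,y)$ and $y=\mathbf U\mathbf G^\top\mathbf Dx$. Since $\mathbf G^\top\mathbf DJ$ is a block row of $X_m$, we have $\|y\|\le\tau\|z\|$. Hence $\|z\|^2\le\|x_a\|^2/(1-\tau^2)$. Summing the first bound in (11) gives
$$
\mathcal E_{a+m}\le\mathcal E_a+2z^\top X_mz\le\mathcal E_a+\frac{2\tau}{1-\tau^2}\|x_a\|^2\le(1+3\tau)\mathcal E_a .\qquad∎
$$

### B.2 The Gaussian estimate

We need the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991) with the row and column variances kept separate, as in Haagerup and Thorbjørnsen (1999). The proof adapts the usual integration by parts (Tropp, 2018).

**Lemma 12.** Let $C_a$ be finitely many real $d\times d$ matrices with $\|\sum C_a^\top C_a\|\le u$ and $\|\sum C_aC_a^\top\|\le v$, where $u,v>0$. For every integer $p\ge2$,
$$
\Big(\mathbb E\Big\|\sum_ag_aC_a\Big\|^{2p}\Big)^{1/p}\le2d^{1/p}s,\qquad s=\sum_{k=0}^{p-1}u^{1-\frac k{p-1}}v^{\frac k{p-1}} .
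$$

*Proof.* Let $z=g+\mathrm ig'$, with $g'$ an independent copy of $g$, and let $Z=\sum z_aC_a$. The matrix in the statement is the real part of $Z$, so its norm is at most $\|Z\|$. Put $M_p=\mathbb E\operatorname{tr}(Z^*Z)^p$ and $\Psi(Y)=\sum C_aYC_a^\top$. The identity $\mathbb E[\bar z_af]=2\,\mathbb E[\partial f/\partial z_a]$ gives
$$
M_p=2\sum_{k=0}^{p-1}\mathbb E\operatorname{tr}\big[(ZZ^*)^k\,\Psi\big((Z^*Z)^{p-1-k}\big)\big].
$$
The completely positive map $\Psi$ has norm at most $u$ for the trace norm, and at most $v$ for the spectral norm. By Riesz–Thorin interpolation, it has norm at most $u^{1/q}v^{1-1/q}$ for the Schatten $q$-norm.

Apply Hölder's inequality to the $k$-th term with $1/q=1-k/(p-1)$. This gives $M_p\le2sM_{p-1}$. Since $M_{p-1}\le d^{1/p}M_p^{1-1/p}$, the claim follows. ∎

Set $L=\lceil1/\delta\rceil$ and $p=\lceil\log(n(L+2))\rceil\ge2$. For $1\le m\le L$, define the seminorm
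$$
N_m(v_0,\dots,v_{m-1})=\|X_m(v)\|+\|\Delta(v_{m-1})\| .
$$

**Lemma 13.** For $1\le m\le L$, we have $(\mathbb EN_m(g)^{2p})^{1/p}\le c_3\,p\,\kappa^{-1}\log\log(8/\delta)$.

*Proof.* Put $\Pi_{\le j}=\mathbf 1_{[1,2^{2^j})}(\Lambda)$ for $j\ge0$, and $\Pi_{\le-1}=0$. Let $\Pi_j=\Pi_{\le j}-\Pi_{\le j-1}$. If $j_*$ is the least integer with $2^{2^{j_*}}>2L+2$, then $\Pi_{\le j_*}=I$. With $X=X_m(g)$, we have
$$
X=\sum_{j=0}^{j_*}Y_j+\sum_{j=0}^{j_*}\tilde Y_j^\top,\qquad Y_j=\Pi_jX\Pi_{\le j},\qquad\tilde Y_j=\Pi_jX^\top\Pi_{\le j-1}.
$$
The $Y_j$ have mutually orthogonal ranges, and so do the $\tilde Y_j$. Hence
$$
\|X\|^2\le2\sum_j\big(\|Y_j\|^2+\|\tilde Y_j\|^2\big).
$$

The coefficients of $Y_j$ are $C_{ti}=\Pi_jJ_{t+1}^\top A_iJ_t\Pi_{\le j}$. Applying first statement I and then statement II of Lemma 11 gives
$$
\sum C_{ti}^\top C_{ti}\preceq u_jI,\qquad\sum C_{ti}C_{ti}^\top\preceq u_j\,\Pi_j\Lambda^{-1}\Pi_j,\qquad u_j=16\cdot2^j/\kappa .
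$$
The same bounds hold for $\tilde Y_j$, with the two parts of statement II interchanged.

For $j\ge1$ we have $\|\Pi_j\Lambda^{-1}\Pi_j\|\le2^{-2^{j-1}}$. The sum $s$ in Lemma 12 is then at most
$$
u_j\sum_{k\ge0}2^{-2^{j-1}k/(p-1)}\le u_j(1+3p\,2^{-j})=16(2^j+3p)/\kappa .
$$
The final bound also holds for $j=0$, where $s\le pu_0$. Since $d\le n(L+2)\le e^p$, Minkowski's inequality yields
$$
(\mathbb E\|X\|^{2p})^{1/p}\le\frac{128e}\kappa\sum_{j=0}^{j_*}(2^j+3p).
$$
Here $\sum_{j\le j_*}2^j\le4\log_2(2L+2)=O(p)$ and $j_*+1=O(\log\log(8/\delta))$.

Finally, (10) and Lemma 12 give $(\mathbb E\|\Delta(g)\|^{2p})^{1/p}\le2ep/\kappa$. ∎

### B.3 Dependent noise and long horizons

We use Talagrand's comparison theorem in its tail form (Talagrand, 1987; Vershynin, 2018, Theorems 8.5.5 and 8.6.1). If a vector $\xi$ is $\operatorname{subG}(1)$ and $N$ is a seminorm with $N(v)\le b\|v\|$ for all $v$, then
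$$
\mathbb P\big[N(\xi)>c_0(\mathbb EN(g)+bu)\big]\le2e^{-u^2},\qquad u\ge0. \tag{14}
$$
The coordinates of $\xi$ need not be independent.

Put $\tau=1/30$ and $\varepsilon=\tau/(16c_0)$. Since $p=O(\log(n/\delta))$, Lemma 13 shows that a large enough $c_1$ in (7) ensures $(\mathbb EN_m(g)^{2p})^{1/(2p)}\le\varepsilon$ for all $m\le L$. It follows that
$$
\mathbb EN_m(g)\le\varepsilon,\qquad N_m(v)\le2\varepsilon p^{-1/2}\|v\| . \tag{15}
$$
For the second bound, write $N_m$ as a supremum of functions $|a^\top v|$, and use
$$
\big(\mathbb E|a^\top g|^{2p}\big)^{1/p}\ge(p!)^{1/p}\|a\|^2\ge p\|a\|^2/e .
$$

**A pathwise bound.** We use a greedy partition, following Cass et al. (2013). For an interval $T=[a,b)$ of at most $L$ steps, write $N_T=N_{b-a}(\xi_a,\dots,\xi_{b-1})$.

Cut $[0,k)$ into $\lceil k/L\rceil$ consecutive blocks of at most $L$ steps. In each block, start at its left endpoint $a$ and find the first $b$ for which $[a,b)$ lies in the block and $N_{[a,b)}>\tau$. Mark this interval and restart from $b$. When no such $b$ exists, the rest of the block multiplies $\mathcal E$ by at most $1+3\tau=1.1$, by statement III of Lemma 11.

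On a marked interval $T$, apply statement III to all steps but the last, and the second bound in (11) to the last step. The interval then multiplies $\mathcal E$ by at most $(1+3\tau)(1+N_T)^2\le e^{5N_T}$.

For a family $\mathcal I$ of intervals, put $S_{\mathcal I}=\sum_{T\in\mathcal I}N_T$. We have shown that, for all $x_0$ simultaneously,
$$
\mathcal E_k\le\Gamma_k\|x_0\|^2,\qquad\Gamma_k=1.1^{\lceil k/L\rceil}\Big(1+\sum_{\mathcal I\ne\emptyset}e^{5S_{\mathcal I}}\,\mathbf 1\{S_{\mathcal I}>\tau|\mathcal I|\}\Big). \tag{16}
$$
The sum runs over all families that the procedure can produce. Each is determined by its right endpoints, so at most $\binom kj$ of them have $j$ intervals.

**Taking expectations.** Fix one family with $j\ge1$ intervals. Then $S_{\mathcal I}$ is a seminorm of $(\xi_0,\dots,\xi_{k-1})$. The intervals are disjoint, so by (15) its Gaussian mean is at most $j\varepsilon$ and its Lipschitz constant is at most $2\varepsilon\sqrt{j/p}$.

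For $s\ge\tau j$, apply (14) with $u=4s\sqrt{p/j}/\tau$. The threshold in (14) is at most $\tau j/16+s/2\le s$, so
$$
\mathbb P[S_{\mathcal I}>s]\le2e^{-\alpha s},\qquad\alpha=16p/\tau .
$$
Integrating this tail, and using $\alpha\ge10$ and $e^{-p}\le\delta$, gives
$$
\mathbb E\big[e^{5S_{\mathcal I}}\mathbf 1\{S_{\mathcal I}>\tau j\}\big]\le\frac{2\alpha}{\alpha-5}e^{-(\alpha-5)\tau j}\le4e^{-8pj}\le(\delta/10)^j .
$$
Therefore
$$
\mathbb E\Gamma_k\le1.1^{\lceil k/L\rceil}(1+\delta/10)^k\le1.1\,e^{\delta k/5}.
$$

**Undoing the normalization.** By (16), the squared operator norm in Theorem 4 is at most $(1-\delta)^k\Gamma_k$. Its expectation is at most $1.1\,e^{-4\delta k/5}$, which proves the first claim.

In the normalized variables, the original cost is
$$
\sum_{t\ge0}(1-\delta)^tx_t^\top Qx_t\le\sum_{k\ge1}\delta(1-\delta)^{k-1}\mathcal E_k .
$$
Its expectation is at most
$$
\frac{1.1\,\delta}{e^{-\delta/5}-1+\delta}\,\|x_0\|^2\le\frac{11}8\|x_0\|^2 .
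$$
In the original variables $\|x_0\|^2$ is $x_0^\top Px_0$, which proves the second claim. ∎

## Appendix C. Proof of the lower bound in Theorem 5

A counterexample can be padded with states that are mapped to zero. The system $x_{k+1}=\xi_kx_k$ with independent signs shows that $\kappa_2\ge\frac12$. It therefore suffices to prove the two terms of the bound separately, for small $\delta$ and for large $n_x$. We use processes in $\mathcal S(2)$, which by scaling loses only a factor of two.

### C.1 Dependence on the margin

This example exploits the second-order drift that correlated noise produces (Wong and Zakai, 1965). Let $L=\lfloor\delta^{-1/3}\rfloor$, $\kappa=\frac1{10}\log L$ and
$$
A(\xi)=\theta\begin{bmatrix}1&\sqrt\delta\,\xi^{(2)}\\ \sqrt\delta\,\xi^{(1)}&1\end{bmatrix},\qquad\theta=\Big(\frac{1-\delta}{1+\kappa\delta}\Big)^{1/2}.
$$
Then (8) holds with $P=I$ and $Q=0$.

Let $U$ be the $L\times L$ matrix with zero diagonal and $U_{ts}=1/(\pi(t-s))$ for $t\ne s$. Hilbert's inequality gives $\|U\|\le1$. On each block of $L$ steps take $\xi^{(1)}=g$ and $\xi^{(2)}=Ug$, independently across blocks. Then $\xi\in\mathcal S(2)$.

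The expected transition matrix of a block is diagonal, since odd Gaussian moments vanish. Its first entry is $\theta^L(1+\delta\sum_{s<t}U_{ts}+\varrho)$, where $\varrho$ collects the terms of degree four and higher. We have
$$
\sum_{s<t}U_{ts}\ge\frac L\pi(\log L-1),\qquad|\varrho|\le\sum_{j\ge2}\binom L{2j}\delta^j(2j-1)!!\le\Big(\frac{L^2\delta}2\Big)^2\le\frac{\delta L}4 .
$$
Also $\theta^L\ge1-\delta L(1+\kappa)$. Put $y=\frac18\delta L\log L$, which tends to zero with $\delta$. For small $\delta$ the entry is at least $(1-y)(1+2y)>1$. Hence $\mathbb Ex_k$ is unbounded for $x_0=(1,0)$, and $\kappa_2\ge\frac1{20}\log L$.

### C.2 Dependence on the dimension

Here the noise first moves the state to a random coordinate and then amplifies that coordinate. The first stage uses the Hadamard identity behind the algorithm of Bernstein and Vazirani (1997).

**The system.** Let $m=\lceil\log\log n_x\rceil$, $b=\lfloor(\log n_x)/m\rfloor$ and $d=2^b$. Index the coordinates of $\mathbb R^{d^m}$ by $j=(j_1,\dots,j_m)\in(\mathbb F_2^b)^m$, and denote the unit vectors by $\mathbf e_j$. Let $\chi_j$ have entries $(-1)^{i\cdot j}$, and let $\mathsf H$ be the symmetric orthogonal matrix with columns $d^{-m/2}\chi_j$. Then
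$$
\mathsf H\operatorname{diag}(\chi_{j'})\mathsf H\,\mathbf e_j=\mathbf e_{j+j'} .
$$
Take $n_w=d^m$, and fix an injection $\iota$ from $\mathbb F_2^b$ into the index set. Consider the system of period $m+2$ that applies, in order,
$$
\operatorname{diag}(\xi)\mathsf H,\quad\mathsf H\operatorname{diag}(\xi),\quad D_1(\xi),\ \dots,\ D_m(\xi),\qquad\text{where }D_l(\xi)\mathbf e_j=\xi^{(\iota(j_l))}\mathbf e_j .
$$
Each step has $A_0=0$ and $\sum A_i^\top A_i=\sum A_iA_i^\top=I$.

Arrange the steps in a block-cyclic matrix and multiply it by $(2\kappa)^{-1/2}$. The result is a time-invariant system that satisfies (8) with $P=I$ and $Q=0$, for every $\delta\le\frac12$. It has $(m+2)d^m$ states, which is at most $n_x$ for large $n_x$.

**The noise.** Let $Z_0=0$, and let $Z_1,Z_2,\dots$ be independent uniform indices. In period $q\ge1$, the noise takes the values
$$
s_q,\qquad\pm\operatorname{diag}(\chi_{Z_{q-1}+Z_q})s_q,\qquad\pm h\,\mathbf e_{\iota(Z_{q,1})},\ \dots,\ \pm h\,\mathbf e_{\iota(Z_{q,m})} .
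$$
Here $h^2=\log d$. The sign vectors $s_q$ and all displayed signs are uniform, mutually independent, and independent of the indices. The process is bounded and uncorrelated over time.

To see that it lies in $\mathcal S(2)$, integrate over the $s_q$ first. If the first two steps of a period have multipliers $\lambda$ and $\lambda'$, they contribute at most $\exp(\|\lambda\|^2+\|\lambda'\|^2)$, whatever the other variables are. The remaining noise vectors are independent of one another. Each has moment generating function at most
$$
1+\frac1d\sum_{k\ge1}\frac{h^{2k}\|\lambda\|^{2k}}{(2k)!}\le e^{\|\lambda\|^2},
$$
because $(2k)!\ge(k!)^2$ and $h^{2k}/k!\le e^{h^2}=d$.

**Growth.** Start from $\mathbf e_0$ in the first block. After period $q$ the state is a multiple of $\mathbf e_{Z_q}$. Each period multiplies its squared norm by exactly $(\log d)^m/(2\kappa)^{m+2}$.

Take $\kappa=\frac12e^{-2}\log d$. Since $\log d\le\log n_x\le e^m$, the factor equals $e^{2m+4}/(\log d)^2>1$. The state therefore diverges on every sample path. As $\log d$ is of order $\log n_x/\log\log n_x$, the proof is complete. ∎
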